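# Tear Up the Best Ticket: Exponentially Small Hiring Disparity Under Unequal LLM Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Applicants who polish their resumes with a better language model pass automated screens more often. The $n$-ticket scheme of Cohen, Hsieh, Hong and Shen offsets this advantage by rewriting each resume $n$ times and keeping the best version. We ask how small a disparity $n$ rewrites can buy if the hirer may use them in any way, provided that every passing submission is accepted and nobody is accepted without a passing version. Keeping the best version leaves a worst-case disparity of order $1/n$, and no rule that is monotone in the submitted score does better. In general, however, the optimum is $\exp(-\Theta(n\delta^2+\log n))$, where $\delta$ is the Kolmogorov distance between the two groups' submitted scores. One simple rule attains this rate for every $\delta$ at once: guess the applicant's model by a ballot count, and discard the best rewrite from that model. The rule needs no group labels and no knowledge of the score distributions, and it creates no false positives. Its exponential guarantee persists when applicants best-respond. We also extend the exponential rate to several models.

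## 1 Introduction

Two equally qualified applicants can receive different screening scores because one of them paid for a better large language model (LLM). The employer usually cannot see which tool was used, so corrections that require group labels are unavailable. Cohen et al. [1] proposed that the employer rewrite each resume too. Every rewrite is a further "ticket", and an applicant advances if any ticket clears the threshold.

They prove that each fixed applicant's outcome converges exponentially to a group-independent limit. That convergence is not uniform over applicants. If a rewrite passes with probability about $1/n$, then all $n$ tickets fail with constant probability, and the applicant's own draw still matters. These marginal applicants keep the worst-case disparity at order $1/n$.

This remainder looks unavoidable. The employer must honor a passing submission and cannot accept an applicant for whom no passing version was found. However, a failing submission carries information that the $n$-ticket scheme ignores: its rank among the employer's rewrites is evidence about the model that produced it. We show that this evidence can cancel almost all of the remaining disparity. Our contributions are the following.

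- We show that every monotone scheme with $n$ LLM calls has worst-case disparity at least $1/(e(n+1))$, even when the groups' scores do not overlap (Section 4).
- We introduce the Torn-Ticket scheme. When $4$ divides $n$, its disparity on every resume is at most $\min\{4/n,\ ne^{-n\delta^2/16}\}$, where $\delta$ is the separation between the groups on that resume. An exponential bound also holds when candidates best-respond (Sections 5.1 and 5.2).
- We prove that the exponent is optimal, up to an absolute constant, among all adaptive randomized schemes (Section 5.3).
- We obtain exponentially small disparity for $k$ LLMs under a determinant condition, and show that pairwise separation is insufficient already for three (Section 5.4).

## 2 Related Work

**Strategic Classification and LLM Hiring.** Strategic classification was formulated by Hardt et al. [2], and unequal ability to manipulate was studied in [3, 4]. We use the model of [1], whose $n$-ticket theorem is the strongest earlier guarantee we know for it. More recently, Pagan et al. [5] found that the choice of writing model shifts screening outcomes, and Qian and Yu [6] analyzed screening when manipulation ability varies across applicants. We know of no earlier result on the least disparity achievable with a given number of rewrites.

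**Fairness Without Group Labels.** A group-blind classifier can pursue parity by implicitly predicting the group, at the price of reordering people within groups [7]. Our scheme shares this feature. In information theory, perfect privacy [8] and ON-OFF privacy [9] make an output independent of a hidden attribute, using a known joint distribution. Our hirer knows no distributions and has only $n$ samples for the resume at hand.

**Nearly Unbiased Randomized Decisions.** Producing a coin with a prescribed bias from unknown coins is the Bernoulli factory problem [10]. We borrow three standard ideas: estimating a reciprocal by a hitting time [11], counting correct guesses over all players as in hat puzzles [12], and extrapolating an analytic function through a polynomial truncation [13].

## 3 Model

### 3.1 LLM Manipulation

We recall the setting of [1]. A candidate has a resume $x$, a group $g\in\{P,U\}$ (privileged or unprivileged), and a label $y\in\{0,1\}$. The resume and label are jointly independent of the group, and both groups have positive probability.

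An LLM keeps a resume's fundamental features and overwrites its style features with a fresh draw from a distribution specific to that LLM. Rewriting any version of $x$ therefore has the same law as rewriting $x$. Group $g$ has access to the LLM $L_g$. Having no LLM is represented by outputs of score $-\infty$.

The Hirer has a non-decreasing scorer $s$ and a threshold $\tau$. A resume *passes* if its score is at least $\tau$, and *fails* otherwise. The candidate draws one draft $L_g(x)$ and submits $x'$, the higher-scoring of the draft and the original. Theorem 3 treats other submission strategies.

For a fixed $x$, write

$$\bar F_g(t)=\mathbb P\big(s(L_g(x))>t\big),\qquad p=\mathbb P\big(L_P(x)\text{ passes}\big),\qquad q=\mathbb P\big(L_U(x)\text{ passes}\big).$$

As in [1], we assume that $L_P$ stochastically dominates $L_U$. We use only the consequence $\bar F_P\ge\bar F_U$, which implies $p\ge q$.

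**Definition 3.1 (Separation).** The two measures of separation at $x$ are

$$\delta(x)=\sup_{t\ge s(x)}\big(\bar F_P(t)-\bar F_U(t)\big),\qquad \gamma(x)=\sup_{t\ge s(x)}\Big(\sqrt{\bar F_P(t)}-\sqrt{\bar F_U(t)}\Big)^2 .$$

The first is the Kolmogorov distance between the groups' submitted scores. The second satisfies $\gamma(x)\ge\delta(x)^2/4$.

### 3.2 Hiring Schemes

**Definition 3.2 ($n$-call scheme).** An *$n$-call scheme* is a randomized procedure that receives $x'$, makes at most $n$ adaptively chosen calls to $L_P$ or $L_U$ on versions of $x'$, and then accepts or rejects. It is told neither the group nor the LLMs' output distributions. It must obey two rules.

1. *No harm:* a passing submission is accepted.
2. *Evidence:* if the submission and all the rewrites fail, the candidate is rejected.

The $n$-ticket scheme of [1] with Hirer LLM $L_P$ is an example. Without the first rule, the Hirer could achieve parity by ignoring the submitted score. Without the second, it could accept everybody.

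**Definition 3.3 (Disparity [1]).** The *resume outcome disparity* is

$$\Delta(x)=\mathbb P(\text{accept}\mid x,P)-\mathbb P(\text{accept}\mid x,U).$$

The *true positive rate (TPR) disparity* is $\Delta_{\rm TPR}=\mathbb E[\Delta(X)\mid Y=1]$.

If $x$ passes, then $\Delta(x)=0$.

## 4 Disparities in Monotone Hiring Schemes

For a failing original, the $n$-ticket scheme with Hirer LLM $L_P$ has

$$\Delta(x)=(p-q)(1-p)^n\le \frac1{en}.$$

Call a scheme *monotone* if, for fixed LLMs and fundamental features, its acceptance probability is non-decreasing in the submitted score. This covers every scheme that treats all failing submissions alike. Within this class, the $n$-ticket scheme is essentially optimal.

**Theorem 1.** *For each $n\ge1$ there is an instance with $\delta(x)=1$ on which every monotone $n$-call scheme has*

$$\Delta(x)=\Delta_{\rm TPR}\ge\frac1{e(n+1)}.$$

*Proof sketch.* Take $q=0$ and $p=1/(n+1)$. With probability at least $p(1-p)^n$, a privileged candidate's draft passes while the Hirer finds no passing version. A monotone scheme cannot offset this advantage. ∎

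Complete proofs of all results are in Appendix B.

## 5 Combating the Remaining Disparity: Torn-Ticket Scheme

### 5.1 Torn-Ticket Scheme

The scheme has an integer parameter $m\ge1$ and makes at most $n=4m$ calls.

> **Definition 5.1 (Torn-Ticket scheme).**
>
> 1. If the submission passes, accept.
> 2. **Probe.** Draw $2m-1$ rewrites, choosing $L_P$ or $L_U$ by a fair coin each time. A failing $L_P$ probe has weight $+1$, a passing $L_P$ probe has weight $0$, and every $L_U$ probe has weight $-1$.
> 3. **Guess.** Rank the probes and the submission by decreasing score, breaking ties uniformly at random. Starting from the top, add up the weights of the probes ranked above the submission. If the running total ever reaches $1$, set $\hat g=U$. Otherwise set $\hat g=P$.
> 4. **Tear.** Draw $m+1$ fresh tickets from $L_{\hat g}$ and $m$ from the other LLM. Discard the best of the $L_{\hat g}$ tickets.
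> 5. Accept if any remaining ticket passes.

Losing the best $L_P$ ticket costs more than losing the best $L_U$ ticket, so a guess of $P$ is a penalty. A very accurate guess would overcorrect, and a random guess would correct nothing. Step 3 is designed to beat chance by almost exactly the required margin, whichever separated distributions it faces.

### 5.2 Guaranteed Torn-Ticket Improvements

Fix a failing original $x$. Let $c_g$ be the probability that a candidate from group $g$ submits a failing resume and is guessed correctly. Put

$$B=(1-p)^m(1-q)^m,\qquad \Phi=m+1-m(c_P+c_U).$$

We first identify the required margin.

**Lemma 5.1.** $\Delta(x)=(p-q)\,B\,\Phi$.

*Proof sketch.* A failing submission is rejected with probability $B(1+mp)$ after a guess of $P$, and $B(1+mq)$ after a guess of $U$. Subtract the resulting rejection probabilities of the two groups. ∎

Parity therefore holds when $c_P+c_U=1+1/m$. This target does not involve the unknown $p$ and $q$, and the ballot count in Step 3 nearly meets it.

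**Lemma 5.2.** *We have $0\le\Phi\le1+mp$ and $B\Phi\le(2m+1)e^{-m\gamma(x)}$.*

*Proof sketch.* Pool the draft with the probes, and let each of the $2m$ items play the candidate in turn. Suppose that the running total reaches $1$ above the original's score. Then the number of correctly guessed failing items is exactly one more than the number of $L_U$ items, which has mean $m$. A Chernoff bound controls the remaining case. ∎

Together these give our main result.

**Theorem 2.** *Under the Torn-Ticket scheme, every resume $x$ satisfies*

$$0\le\Delta(x)\le\min\Big\{\frac1m,\ (2m+1)\,e^{-m\gamma(x)}\Big\}.$$

The bound does not weaken as passing becomes rare. Theorem 2 also gives a population guarantee under the No False Positives objective of [1].

**Corollary 1.** *Suppose that $\tau$ gives no false positives under traditional hiring, which scores only the submission. At the same threshold, the Torn-Ticket scheme has no false positives and lowers neither group's TPR. For every $\gamma_0>0$,*

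$$0\le\Delta_{\rm TPR}\le\frac{\mathbb P\big(s(X)<\tau,\ \gamma(X)<\gamma_0\mid Y=1\big)}{m}+(2m+1)e^{-m\gamma_0}.$$

**Remark 1.** Adding $j$ ordinary $L_P$ tickets multiplies every rejection probability by $(1-p)^j$. The bounds above persist, and every candidate is then accepted at least as often as under the $j$-ticket scheme with Hirer LLM $L_P$.

As Theorem 1 requires, the scheme is not monotone, so a candidate might prefer to submit the lower-scoring version. In [1], candidates learn only which of their two versions scores higher. With this information about the draft, strategic play does not restore the disparity.

**Theorem 3.** *Suppose that each candidate observes only whether the draft outscores the original, and uses the submission strategy with the highest true acceptance probability. Then the two groups' acceptance probabilities at $x$ differ by at most $(4m+1)e^{-m\gamma(x)}$.*

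### 5.3 Optimality of the Rate

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every $n\ge2$ and every $n$-call scheme.*

1. *For each $\gamma\in(0,1)$, some instance has $\gamma(x)=\gamma$ and $\Delta(x)\ge\gamma(1-\gamma)^n$. This holds even if the scheme is told the LLMs' distributions.*
2. *For each $\delta\in(0,1/4]$, some instance has $\delta(x)\ge\delta$ and $|\Delta(x)|\ge e^{-C(n\delta^2+\log n)}$. This holds even if the scheme is told $\delta$.*

*Proof sketch.* For the first part, let all failing submissions be identical. For the second, vary the gap $d$ between the groups' failing scores. The disparity is a polynomial in $d$ that grows at most like $e^{O(n|d|^2)}$ in the complex plane. It is at least $1/(e(n+1))$ at $d=0$, so it cannot be too small throughout $[\delta,2\delta]$. ∎

Let $\varepsilon^*(n,\delta)$ be the infimum, over $n$-call schemes, of the supremum of $|\Delta(x)|$ over instances with $\delta(x)\ge\delta$.

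**Corollary 2.** *For $n\ge16$ and $0<\delta\le1/4$,*

$$\varepsilon^*(n,\delta)=\exp\big(-\Theta(n\delta^2+\log n)\big),$$

*with absolute implied constants. The Torn-Ticket scheme with $m=\lfloor n/4\rfloor$ attains this rate for all $\delta$ simultaneously.*

For fixed $\delta$ and sufficiently small $\varepsilon$, disparity $\varepsilon$ thus costs $\Theta(\delta^{-2}\log(1/\varepsilon))$ calls. Monotone schemes need $\Theta(1/\varepsilon)$.

### 5.4 More Than Two LLMs

Now let $k$ groups use LLMs $L_1,\dots,L_k$, all of which the Hirer can call. We assume no dominance. Partition the score line into intervals $I_1<\dots<I_k$, and let $M(x)$ be the matrix with entries $M_{gj}=\mathbb P(s(L_g(x))\in I_j)$. For $k=2$, its determinant is, up to sign, the gap between the two score distribution functions at the cut point.

**Theorem 5.** *Given the intervals, $\delta\in(0,1]$ and $m\ge1$, there is a $5km$-call scheme with the following property. Whenever $s(x)\in I_1$ and $\det M(x)\ge\delta$, the acceptance probabilities of any two groups differ by at most*

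$$264\,k^2\delta^{-2}e^{-m\delta^2/32}.$$

*On the other hand, for each $n\ge1$ there are three LLMs, ordered by dominance and with pairwise separation at least $1/2$, on which every $n$-call scheme leaves a disparity of at least $1/(2e(n+1))$.*

*Proof sketch.* Equal rejection rates form a linear system in the rejection probabilities of the intervals. We solve it in expectation by Cramer's rule, estimating the reciprocal of the determinant by a hitting time. For the lower bound, we make one LLM nearly a mixture of the other two. ∎

## 6 Discussion

The $1/n$ disparity of the $n$-ticket scheme comes from treating all failing submissions alike. With access to both LLMs, and under the same safeguards, the Hirer can make the disparity exponentially small.

The improvement has costs. Below the threshold, a higher score can lower the chance of acceptance, which Theorem 1 shows is necessary. Candidates must also be unable to tell whether their draft passes, since otherwise the $1/n$ bound applies to every scheme (Appendix B.1).

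Our results rely on the overwriting model of [1], and we have not tested them on real resumes. We leave open the constant in the exponent of Corollary 2. We also leave open whether a scheme for $k$ LLMs can dispense with the prescribed intervals and the bound $\delta$.

## 7 Impact Statement

This work is theoretical. Its guarantees concern acceptance probabilities, and identical applicants can still receive different decisions. The scheme acts on an inference about the tool an applicant used. That inference may correlate with protected attributes and would need legal and ethical review before any deployment.

## Appendix A: Example

Let the score be the sum of one style feature and one fundamental feature $c$. Originals have style $0$, the style drawn by $L_P$ is uniform on $(0,1)$, and group $U$ has no LLM. Let $c$ be uniform on $(0,1)$ for qualified candidates and on $(-1,0)$ for unqualified ones. The least threshold without false positives is $\tau=1$, and a qualified candidate has $p=c$.

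The $n$-ticket scheme gives

$$\Delta_{\rm TPR}=\int_0^1p(1-p)^n\,dp=\frac1{(n+1)(n+2)},$$

so its decay is polynomial even on this fixed population.

For the Torn-Ticket scheme, apply identity (2) below. The event $H$ defined there occurs exactly when some $L_P$ item fails, and otherwise no failing item is guessed correctly. Hence

$$\Delta(x)=p(1-p)^m\Big(\frac{1+p}2\Big)^{2m}\Big(1+\frac{2m}{1+p}\Big)\le(m+1)\Big(\frac8{27}\Big)^m .$$

With $80$ calls, the TPR disparity falls from about $1.5\times10^{-4}$ to below $6\times10^{-10}$.

## Appendix B: Complete Proofs

### B.1 Proof of Theorem 1

All our lower bounds use *three-level instances*. The score is the sum of one style feature and one fundamental feature. The fundamental feature is $0$ for qualified candidates and uniform on $(-1,0)$ for unqualified ones. Originals have style $0$, each LLM is a probability vector on the styles $(0,1,2)$, and $\tau=2$.

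If some LLM can output style $2$, this is the least threshold without false positives. All qualified candidates have the same resume $x$, so $\Delta_{\rm TPR}=\Delta(x)$.

Let $r(z)$ be the probability that the scheme rejects a qualified candidate who submits style $z\in\{0,1\}$. If each LLM passes with probability at most $p$, the evidence rule gives

$$r(z)\ge(1-p)^n. \tag{1}$$

Take $L_U=(1,0,0)$ and $L_P=(0,1-p,p)$, with $p=1/(n+1)$. Then $\delta(x)=1$. Monotonicity gives $r(1)\le r(0)$, so

$$\Delta(x)=r(0)-(1-p)r(1)\ge p\,r(0)\ge p(1-p)^n\ge\frac1{e(n+1)}.\qquad∎$$

In this instance, a privileged candidate who could recognize a failing draft could submit the original instead. That gives rejection probability $(1-p)r(0)$, so the same bound then holds without monotonicity.

### B.2 Proof of Lemma 5.1

After a guess of $P$, the candidate is rejected exactly when no $L_U$ ticket passes and at most one $L_P$ ticket passes. This has probability

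$$(1-q)^m\big[(1-p)^{m+1}+(m+1)p(1-p)^m\big]=B(1+mp).$$

After a guess of $U$, the probability is likewise $B(1+mq)$. The groups' rejection probabilities are therefore

$$R_P=B\big[(1-p)(1+mq)+m(p-q)c_P\big],$$

$$R_U=B\big[(1-q)(1+mp)-m(p-q)c_U\big].$$

Since $(1-q)(1+mp)-(1-p)(1+mq)=(m+1)(p-q)$, we get $\Delta(x)=R_U-R_P=(p-q)B\Phi$. ∎

### B.3 Proof of Lemma 5.2

Let $a=s(x)<\tau$.

**Pooling.** Draw $2m$ independent items $(G_i,Z_i,V_i)$. Here $G_i$ is uniform on $\{P,U\}$, $Z_i$ is the score of a draw from $L_{G_i}$, and $V_i$ is an independent uniform tie-breaker. Weight the items as in Step 2, and list them in decreasing lexicographic order of their keys $(Z_i,V_i)$.

For each $i$, run Step 3 with submitted key $(\max\{a,Z_i\},V_i)$, using the other items with their own keys as probes. This reproduces the experiment for a candidate of group $G_i$. Let $N_{\rm cor}$ count the items with $Z_i<\tau$ that are guessed correctly, and let $N_U$ count those with $G_i=U$. Then $\mathbb EN_{\rm cor}=m(c_P+c_U)$ and $\mathbb EN_U=m$, so

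$$\Phi=\mathbb E[N_U+1-N_{\rm cor}]. \tag{2}$$

**Counting.** Suppose that the items guessed $P$ form a prefix of the list and that all other items fail. The correctly guessed failing items are then the failing $P$ items inside the prefix and the $U$ items outside it. Their number is

$$N_U+(\text{total weight of the prefix}). \tag{3}$$

Let $H$ be the event that the running total of the full list reaches $1$ at an item with score greater than $a$. On $H$, let $j$ be the first such item.

- An item at or above $j$ submits its own key. The probes above it form a prefix ending before $j$, so it is guessed $P$.
- An item below $j$ submits a key below that of $j$, because $a<Z_j$. The probes above it begin with the whole prefix through $j$, so it is guessed $U$.

Item $j$ has weight $+1$, so it fails, and so do all items below it. By (3), $N_{\rm cor}=N_U+1$ on $H$. Hence (2) gives

$$\Phi\le(2m+1)\,\mathbb P(H^c). \tag{4}$$

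**The probability of $H^c$.** Fix $t\ge a$, and put

$$u=(\bar F_P(t)-p)_+,\qquad w=\bar F_U(t),\qquad \kappa=(\sqrt u-\sqrt w)_+^2.$$

Among $N$ independent items, let $S_N$ be the total weight of those scoring above $t$. Each item contributes $+1$ with probability $u/2$, $-1$ with probability $w/2$, and $0$ otherwise. By Markov's inequality,

$$\mathbb P(S_N\le0)\le\inf_{0<\theta\le1}\Big(1-\frac{u+w}2+\frac{u\theta+w/\theta}2\Big)^N=\Big(1-\frac\kappa2\Big)^N. \tag{5}$$

The items scoring above $t$ form a prefix, and the running total rises in unit steps. Thus $S_{2m}\ge1$ implies $H$. Since $B\le e^{-mp}$, we obtain $B\,\mathbb P(H^c)\le e^{-m(p+\kappa)}$.

The function $v\mapsto(\sqrt v-\sqrt w)_+^2$ is $1$-Lipschitz, and $0\le\bar F_P(t)-u\le p$. Therefore

$$p+\kappa\ge\Big(\sqrt{\bar F_P(t)}-\sqrt{\bar F_U(t)}\Big)^2.$$

Optimizing over $t$ gives

$$B\,\mathbb P(H^c)\le e^{-m\gamma(x)}. \tag{6}$$

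With (4), this proves the second claim.

**The bounds $0\le\Phi\le1+mp$.** Fix the $2m-1$ probes and the candidate's tie-breaker. Let $\varphi(z)$ indicate that Step 3 would guess $P$ for a submitted score $z$. This function is non-decreasing. It equals $1$ for $z\ge\tau$, because passing probes have non-positive weight.

Let $Z_P,Z_U$ be draft scores independent of $\varphi$, and put

$$A=\mathbb E\varphi(\max\{a,Z_P\})-\mathbb E\varphi(\max\{a,Z_U\}).$$

Then $c_P+c_U=1-p+A$, so $\Phi=1+mp-mA$. Dominance gives $A\ge0$, and hence $\Phi\le1+mp$.

For the lower bound, consider the auxiliary rule $\varphi'(Z)=\varphi(Z)\mathbf 1\{Z>a\}$, applied to the draft score. Put $A'=\mathbb E\varphi'(Z_P)-\mathbb E\varphi'(Z_U)$. We have

$$\varphi(\max\{a,Z\})=\varphi'(Z)+\varphi(a)\mathbf 1\{Z\le a\},\qquad \mathbb P(Z_P\le a)\le\mathbb P(Z_U\le a),$$

so $A\le A'$.

Apply $\varphi'$ in the pooled experiment. The items guessed $P$ form a prefix. On $H$ it ends at $j$, and otherwise it consists of all items scoring above $a$. In both cases its weight is at most $1$ and all other items fail. Taking expectations in (3) gives $m(1-p+A')\le m+1$. Thus $mA\le1+mp$, which is $\Phi\ge0$. ∎

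### B.4 Proofs of Theorem 2 and Corollary 1

We may assume that $x$ fails. Lemmas 5.1 and 5.2 give $\Delta(x)\ge0$ and the exponential bound. They also give

$$\Delta(x)\le p(1+mp)e^{-mp}\le\frac1m,$$

because $v+v^2\le1+v+v^2/2+v^3/6\le e^v$ for $v\ge0$. This proves Theorem 2.

For the corollary, recall that both groups have positive probability and the same law of resumes and labels. If traditional hiring has no false positives, then almost every unqualified $x$ fails and has $p=q=0$. The evidence rule rejects these candidates. The no-harm rule gives the claim about TPRs. Averaging Theorem 2 over qualified resumes gives the last claim. ∎

### B.5 Proof of Theorem 3

If $x$ passes, both groups can ensure acceptance. Otherwise let $a=s(x)$. By B.2, a failing submission of score $z$ is rejected with probability

$$B(1+mq)+mB(p-q)\,\mathbb P(\hat g=P\mid z).$$

If $z\le a\le t$, a guess of $P$ requires $S_{2m-1}\le0$. Since $\kappa\le1$, the bound (5) for $N=2m-1$ is at most twice the bound for $N=2m$. The derivation of (6) therefore gives $B\,\mathbb P(\hat g=P\mid z)\le2e^{-m\gamma(x)}$. So the rejection probabilities of all scores $z\le a$ lie in one interval of length $\sigma=2me^{-m\gamma(x)}$.

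It suffices to consider pure strategies. Such a strategy specifies what to submit when the draft outscores the original, and what to submit otherwise. Changing the second choice to "the original" alters the acceptance probability by at most $\sigma$.

Only two strategies then remain. One submits the higher-scoring version and has some value $A_g$. The other always submits the original, and its value $A_0$ does not depend on the group. The optimal value for group $g$ thus lies between $\max\{A_g,A_0\}$ and $\max\{A_g,A_0\}+\sigma$.

The two optimal values differ by at most $|A_P-A_U|+\sigma$. By Theorem 2, this is at most $(4m+1)e^{-m\gamma(x)}$. ∎

### B.6 Proofs of Theorem 4 and Corollary 2

We use three-level instances.

**Part 1.** Take $L_U=(1,0,0)$ and $L_P=(1-\gamma,0,\gamma)$. Then $\gamma(x)=\gamma$, and (1) gives $\Delta(x)=\gamma\,r(0)\ge\gamma(1-\gamma)^n$.

**Part 2.** Let $p=1/(n+1)$, and take

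$$L_U=\big(\tfrac12,\tfrac12,0\big),\qquad L_P=\Big((1-p)\big(\tfrac12-d\big),\ (1-p)\big(\tfrac12+d\big),\ p\Big).$$

For $0\le d\le1/2$, dominance holds and $\delta(x)\ge d$. Writing $r_d$ for the rejection probabilities, the disparity is

$$f(d)=\frac{r_d(0)+r_d(1)}2-(1-p)\Big[\big(\tfrac12-d\big)r_d(0)+\big(\tfrac12+d\big)r_d(1)\Big].$$

By (1), $f(0)\ge p(1-p)^n\ge f_0$, where $f_0=1/(e(n+1))$.

Each $r_d(z)$ is a finite sum over transcripts. Each term is a product of at most $n$ LLM output probabilities and of the scheme's own choice probabilities, which do not depend on $d$. Hence $f$ is a polynomial.

For complex $d$, Cauchy–Schwarz gives

$$\big|\tfrac12-d\big|+\big|\tfrac12+d\big|\le\sqrt{1+4|d|^2}\le e^{2|d|^2}.$$

So the absolute values of the output probabilities of any one call sum to at most $e^{2|d|^2}$. Induction on the number of remaining calls gives $|r_d(z)|\le e^{2n|d|^2}$. Therefore

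$$|f(d)|\le2e^{2(n+1)|d|^2}\qquad(d\in\mathbb C).$$

In particular, $|f|\le\Lambda:=2e^{1152(n+1)\delta^2}$ on the disc $|d|\le24\delta$.

Let $\varepsilon=\max_{[\delta,2\delta]}|f|$, and let $h$ be the Taylor polynomial of $f$ at $0$ of degree $K$. Cauchy's estimates give $|f-h|\le\Lambda12^{-K}$ on $[\delta,2\delta]$.

We now use Chebyshev's extremal property: a real polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $T_K(3)\le6^K$ at $-3$, where $T_K$ is the Chebyshev polynomial. Rescaling $[\delta,2\delta]$ to $[-1,1]$ sends $0$ to $-3$, so

$$f_0\le h(0)\le6^K\big(\varepsilon+\Lambda12^{-K}\big)=6^K\varepsilon+\Lambda2^{-K}.$$

Choose $K=\lceil\log_2(2\Lambda/f_0)\rceil=O(n\delta^2+\log n)$. Then $\varepsilon\ge f_06^{-K}/2$, as required. ∎

**Corollary 2.** The lower bound on $\varepsilon^*$ is Part 2. For the upper bound, let $m=\lfloor n/4\rfloor\ge4$. Take the geometric mean of the two bounds in Theorem 2 with weights $2/3$ and $1/3$. Using $\gamma(x)\ge\delta^2/4$,

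$$\Delta(x)\le(3/m)^{1/3}e^{-m\delta^2/12}=\exp\big(-\Omega(n\delta^2+\log n)\big).\qquad∎$$

### B.7 Proof of Theorem 5

We may assume that $x$ fails. Since $s(x)\in I_1$, the submission has the same interval and the same pass status as the draft.

Let $p_g$ be the probability that $L_g(x)$ passes. Put $\mathbf p=(p_g)_g$ and $\pi=\sum_gp_g$. Let $Q_{gj}$ be the probability that $L_g(x)$ fails and scores in $I_j$, so that $Q\mathbf 1=\mathbf 1-\mathbf p$. Let $Q^{(j)}$ be $Q$ with column $j$ replaced by $\mathbf p$. We repeatedly use that the absolute value of a determinant is at most the product of the $\ell_1$ norms of its rows.

**The scheme.** Accept a passing submission. For a failing submission in $I_j$, use four independent batches.

1. Call each LLM $m$ times, and form the empirical versions $\hat Q$ and $\hat{\mathbf p}$. Put $D_j=\det\hat Q^{(j)}$ and $J=(8/\delta)\sum_g\hat p_g$.
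2. Call each LLM $m$ times to obtain an independent copy $J'$ of $J$.
3. Run $m$ rounds with one call to each LLM. Let $\xi_i\in\{-1,0,1\}$ be the determinant of the empirical version of $Q$ from round $i$ alone. Put $\ell=\lceil m\delta/4\rceil$. Let $T$ be the first $i$ with $\xi_1+\dots+\xi_i=\ell$, or $m$ if there is none.
4. Call each LLM $2m$ times, and accept if any output passes. Otherwise reject with probability equal to the following quantity, clipped to $[0,1]$:

$$W_j=1-J+X_j(1-J'),\qquad\text{where } X_j=D_jT/\ell.$$

Expanding along column $j$ gives $|D_j|\le\sum_g\hat p_g$. Since $T/\ell\le4/\delta$, we have $|X_j|\le J/2$. If no output passes, then $W_j=1$, so the evidence rule holds.

Batch 4 has no passing output with probability $b=\prod_g(1-p_g)^{2m}\le e^{-2m\pi}$. If $\pi>\delta/2$, every rejection probability is at most $e^{-m\delta}$, and we are done. Assume from now on that $\pi\le\delta/2$. Replacing the rows of $M$ by those of $Q$ one at a time gives $\det Q\ge\delta-\pi\ge\delta/2$.

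**Means before clipping.** The rows of each empirical matrix are independent. By multilinearity, $\mathbb ED_j=\det Q^{(j)}$ and $\mathbb E\xi_i=\det Q$.

If the partial sums never reach $\ell$, their final value is below $m\delta/4$. By Hoeffding's inequality, this has probability at most $e^{-m\delta^2/32}$. The shortfall from $\ell$ is at most $\ell+m$, so Wald's identity gives

$$\frac{\mathbb ET}{\ell}\det Q=1-\eta,\qquad 0\le\eta\le\frac5\delta\,e^{-m\delta^2/32}.$$

By independence and Cramer's rule,

$$\mathbb EX_j=(1-\eta)(Q^{-1}\mathbf p)_j,\qquad \mathbb EW_j=(1-\mathbb EJ)(1+\mathbb EX_j).$$

Without clipping, the rejection probability of group $g$ would be

$$b\sum_jQ_{gj}\,\mathbb EW_j=b\,(1-\mathbb EJ)(1-\eta p_g).$$

Here $0\le\mathbb EJ\le4$ and $p_g\le\delta/2$. These values therefore differ across groups by at most $8e^{-m\delta^2/32}$.

**Clipping.** If $J,J'\le1/2$, then $1-3J/2\le W_j\le1-J/2$, and clipping has no effect. In all cases $J,J'\le8k/\delta$, which gives $|W_j|\le(8k/\delta)^2$.

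The event $J>1/2$ requires more than $m\delta/16$ passing outputs in batch 1. The exponential Markov inequality gives

$$\mathbb P(J>1/2)\le e^{-m\delta/16+(e-1)m\pi},$$

so $b\,\mathbb P(J>1/2)\le e^{-m\delta/16}$. The same holds for $J'$. Clipping thus changes each group's rejection probability by at most $128k^2\delta^{-2}e^{-m\delta/16}$. Adding the errors for two groups to the difference before clipping proves the upper bound.

**Three LLMs.** In a three-level instance with $p=1/(n+1)$, take

$$L_1=(1,0,0),\qquad L_2=\big(\tfrac12,\tfrac12,0\big),\qquad L_3=(0,1-p,p).$$

These are ordered by dominance and have pairwise separation at least $1/2$. Their rejection probabilities are $R_1=r(0)$, $R_2=(r(0)+r(1))/2$ and $R_3=(1-p)r(1)$. By (1),

$$(R_2-R_1)+(R_2-R_3)=p\,r(1)\ge\frac1{e(n+1)}.$$

One of the two differences is therefore at least $1/(2e(n+1))$. ∎
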